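# Short Proofs for Fine-tuning LLMs from User-Edits: Supervision, Preference, and Reward from One Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Misra, Pacchiano, Chi and Gao gave sample complexity theorems for three ways of fine-tuning a language model on user edits: supervised fine-tuning (SFT), direct preference optimization (DPO), and pessimistic reinforcement learning (RL). We give short, self-contained proofs of all three. The sampling error is controlled throughout by one application of Markov's inequality. For DPO, a one-line identity shows that the residual of the preference model is the net probability flow of the policy under the user's edits. This removes the need for concentrability and avoids a faulty step in the original proof. For RL, a first-moment computation on $2d$ random points, where $d$ is the eluder dimension, replaces the counting and martingale arguments.

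## 1 Introduction

A person who corrects the draft of a writing or coding assistant produces three training signals at once. The corrected text is a label, the move from draft to correction is a preference, and the size of the correction is a cost. Gao et al. [5] used such edits to adapt LLM agents, and Misra et al. [11] gave them a statistical theory.

The main theoretical result of [11] is a triple of guarantees, one for each signal (Theorems 1–3 there). Together they describe when each signal should be used. We prove all three, in the precise forms given in the appendix of [11], without using any of its lemmas. Apart from elementary inequalities, the only result we quote is Hoeffding's lemma.

| Result | Proof in [11] | Proof here |
|---|---|---|
| SFT | A quoted likelihood theorem, a matrix computation for contraction, two conversion lemmas | The same outline, with each ingredient proved in a few lines |
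| DPO | Randomized labels, a Bradley–Terry lemma, a quoted likelihood theorem, implicit costs, three calculus lemmas, concentrability | The ingredients of SFT, the flow identity (5), and reversibility |
| RL | A regression lemma stated without proof, a quoted eluder counting bound, a sorting argument, Freedman's inequality twice on a ghost sample, fresh contexts | Three substitutions into Lemma 3 and one first-moment argument |

Section 4 states the results and compares them with the originals. The proofs are in Appendices A.1–A.5, and earlier work is discussed in Appendix B.

## 2 Preliminary

**Notation.** The contexts $\mathcal X$ and responses $\mathcal Y$ are countable sets. A policy $\pi$ assigns a distribution $\pi(\cdot\mid x)$ on $\mathcal Y$ to each context. We omit $x$ when it is fixed. We write $\|p-p'\|_{\rm TV}=\frac12\sum|p-p'|$ and $\sigma(t)=1/(1+e^{-t})$.

**Learning from user-edits.** The user is an unknown kernel $q(y'\mid x,y)$. The learner has a finite policy class $\Pi$ and $n$ independent samples $(x_i,y_i,y_i')$ from
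$$P(x,y,y')=\rho(x)\,\pi_{\rm ref}(y\mid x)\,q(y'\mid x,y),$$
where $\rho$ and $\pi_{\rm ref}$ are positive. An edit costs $\Delta_{\rm edit}(y,y')\in[0,c_{\max}]$, and $c(x,y)$ is the conditional mean of this cost. Editing the output of $\pi$ gives the policy $q\circ\pi(y'\mid x)=\sum_y\pi(y\mid x)q(y'\mid x,y)$.

**Formal Learning Setup.** Fix $\beta>0$. For a cost function $f$, let
$$J(\pi,f,x)=\mathbb E_{y\sim\pi(\cdot\mid x)}\Big[f(x,y)+\beta\log\frac{\pi(y\mid x)}{\pi_{\rm ref}(y\mid x)}\Big].$$
The target policy is $\pi_\star\propto\pi_{\rm ref}\,e^{-c/\beta}$. We set
$$\ell_\pi(x)=J(\pi,c,x)-J(\pi_\star,c,x),\qquad \mathtt{SubOpt}(\pi)=\mathbb E_{x\sim\rho}\,\ell_\pi(x),$$
and $D(\pi,\pi')=\mathbb E_{x\sim\rho}\|\pi(\cdot\mid x)-\pi'(\cdot\mid x)\|_{\rm TV}$. Throughout, $\delta\in(0,1)$ is the failure probability.

## 3 Offline Learning from User-Edits

We recall the three algorithms of [11].

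**A. Learning from Supervision.** The policy $\hat\pi_{\rm SUP}$ maximizes $\sum_i\log\pi(y_i'\mid x_i)$ over $\Pi$.

**B. Learning from Preferences.** The policy $\hat\pi_{\rm PREF}$ maximizes $\sum_i\log\sigma(m_\pi(x_i,y_i,y_i'))$ over $\Pi$, where
$$m_\pi(x,y,y')=\log\frac{\pi(y'\mid x)}{\pi_{\rm ref}(y'\mid x)}-\log\frac{\pi(y\mid x)}{\pi_{\rm ref}(y\mid x)}.$$
This is the form of DPO [13] that [11, Appendix A.4] specifies for its theory. With a factor $\beta$ inside $\sigma$, the loss would target $\pi_{\rm ref}\,e^{-c/\beta^2}$ instead of $\pi_\star$.

**C. Learning from Cost.** Let $\mathcal F$ be a finite class of cost functions, and write $z_i=(x_i,y_i)$. Let $\hat f\in\mathcal F$ minimize $\sum_i(f(z_i)-\Delta_{\rm edit}(y_i,y_i'))^2$. For a fixed radius $R\ge 2c_{\max}^2\log(3|\mathcal F|/\delta)$, define
$$\hat{\mathcal F}=\Big\{f\in\mathcal F:\sum_i(f(z_i)-\hat f(z_i))^2\le R\Big\},\qquad \bar f(z)=\max_{f\in\hat{\mathcal F}}f(z).$$
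The policy $\hat\pi_{\rm RL}$ minimizes $\sum_iJ(\pi,\bar f,x_i)$ over $\Pi$.

## 4 Theoretical Analysis of Learning from Edits

### 4.1 Theoretical Setup and Assumptions

The assumptions and their numbering come from [11], which introduces the last two in its appendix.

**Assumption 1 (User Distribution).** For all $x,y,y'$, the *balance equation* holds:
$$\pi_\star(y\mid x)\,q(y'\mid x,y)=\pi_\star(y'\mid x)\,q(y\mid x,y').\tag{1}$$
Also $q(y^\star\mid x,y)\ge\gamma(x)>0$ for all $y$, where $y^\star$ is a mode of $\pi_\star(\cdot\mid x)$.

**Assumption 2 (Realizability).** The class $\Pi$ contains $\pi_\star$, and it contains $q\circ\pi$ for every $\pi\in\Pi\cup\{\pi_{\rm ref}\}$.

In [11] the policy $\pi$ in this assumption is left unquantified. We also treat the *weak form*, which asks only that $\pi_\star,\ q\circ\pi_{\rm ref}\in\Pi$.

**Assumption 3 (Preference Concentrability).** Let $Q_\pi(x,y,y')=\frac12\rho(x)\big(\pi(y'\mid x)\pi_\star(y\mid x)+\pi_\star(y'\mid x)\pi(y\mid x)\big)$. For all $\pi\in\Pi$,
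$$\mathbb E_{Q_\pi}|m_\pi-m_{\pi_\star}|\le C_{\rm PREF}\,\mathbb E_{Q_{\pi_{\rm ref}}}|m_\pi-m_{\pi_\star}|.$$

**Assumption 4 (Bounded Density Ratios).** Every $\pi\in\Pi$ satisfies $|\log(\pi/\pi_{\rm ref})|\le v:=V_{\max}/\beta$.

**Assumption 5 (Cost Class).** We have $c\in\mathcal F$, and $|f|\le c_{\max}$ for every $f\in\mathcal F$.

Assumption 3 is listed only for comparison with [11]. Our first lemma records the effect of editing on a policy.

**Lemma 1 (Contraction).** *Under Assumption 1, fix a context $x$.*

*(a) Every policy satisfies $\|q\circ\pi-\pi_\star\|_{\rm TV}\le(1-\gamma(x))\|\pi-\pi_\star\|_{\rm TV}$.*

*(b) If Assumptions 2 and 4 also hold, then $q\circ\pi=\pi_\star$ for every $\pi\in\Pi$.*

The *eluder dimension* $d_{\rm Elud}(\mathcal F,t_0)$ [15] is the greatest length of a sequence $z_1,z_2,\dots$ for which there is a scale $t\ge t_0$ with the following property. For each $i$, some $g\in\mathcal F-\mathcal F$ has $|g(z_i)|>t$ and $\sum_{j<i}g(z_j)^2\le t^2$. We call such a sequence an *eluder sequence*.

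### 4.2 Theoretical Results

Set
$$M=c_{\max}+2V_{\max},\qquad \zeta_n=\sqrt{\frac{2\log(|\Pi|/\delta)}{n}},\qquad \kappa=\sigma'(2v)=(e^v+e^{-v})^{-2}.$$

**Theorem 1 (SFT Result).** *Suppose that Assumptions 1 and 4 hold and $q\circ\pi_{\rm ref}\in\Pi$. With probability at least $1-\delta$,*
$$\mathtt{SubOpt}(\hat\pi_{\rm SUP})\le M\Big(\zeta_n+\min\big\{\eta_{\max}D(\pi_{\rm ref},\pi_\star),\ \bar\eta_{\max}D(\pi_{\rm ref},\pi_\star)^{1/2}\big\}\Big),$$
*where $\eta_{\max}=1-\inf_x\gamma(x)$ and $\bar\eta_{\max}=\sqrt{\mathbb E_\rho(1-\gamma(x))^2}$.*

**Theorem 2 (DPO Result).** *Suppose that Assumptions 1 and 4 hold and $\pi_\star\in\Pi$. With probability at least $1-\delta$, we have $\mathtt{SubOpt}(\hat\pi_{\rm PREF})\le M\Lambda\zeta_n$ for each of the following values of $\Lambda$:*

*(a) $\Lambda=2e^v$, if Assumption 2 holds;*

*(b) $\Lambda=2e^v/\inf_x\gamma(x)$, if the infimum is positive;*

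*(c) $\Lambda=C/(2\kappa)$, if $\mathbb E_{Q_\pi}|m_\pi-m_{\pi_\star}|\le C\,\mathbb E_P|m_\pi-m_{\pi_\star}|$ for all $\pi\in\Pi$.*

**Theorem 3 (RL Result).** *Suppose that Assumption 5 holds and $\pi_\star\in\Pi$. Fix $B\ge2c_{\max}$. Let $d=\max\{1,d_{\rm Elud}(\mathcal F,c_{\max}/n)\}$ and $\bar C_\star^2=\mathbb E_{\rho,\pi_{\rm ref}}(\pi_\star/\pi_{\rm ref})^2$. With probability at least $1-\delta$, every $\pi\in\Pi$ with*
$$\sum_iJ(\pi,\bar f,x_i)\le\sum_iJ(\pi_\star,\bar f,x_i)\quad\text{and}\quad\sup_xJ(\pi,\bar f,x)\le B\tag{2}$$
*satisfies*
$$\mathtt{SubOpt}(\pi)\le\frac{4B\log(3|\Pi|/\delta)}{n}+21\,\bar C_\star\sqrt{\frac{dR\log(2n)}{n}}.$$
*The same is true if (2) uses $n$ fresh contexts. Under Assumption 4, $\hat\pi_{\rm RL}$ satisfies (2) with $B=2c_{\max}+V_{\max}$.*

**Discussion of Strength.** We compare these bounds with the full statements in Appendices A.3–A.5 of [11].

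*SFT.* For $n\ge4(c_{\max}+V_{\max})^2\log(|\Pi|/\delta)/\epsilon^2$, the original bound is $\epsilon+2(c_{\max}+V_{\max})(\zeta_n/\sqrt2+\min\{\cdots\})$, with the same minimum. Theorem 1 implies it because $M\le2(c_{\max}+V_{\max})$. Here we read the misprint $\log(\ln|\Pi|/\delta)$ in that appendix as $\log(|\Pi|/\delta)$, following the main text of [11].

*DPO.* Under Assumptions 1–4, the original bound is
$$\frac{2(c_{\max}+V_{\max})\,C_{\rm PREF}\,\zeta_n}{\min\{\kappa,\sigma'(c_{\max})\}}.$$
Since $2e^v\le1/\kappa$, part (a) implies it with the same constant whenever $C_{\rm PREF}\ge1$.

In general, $Q_\pi\ge e^{-v}Q_{\pi_{\rm ref}}$ forces $C_{\rm PREF}\ge e^{-v}$, except in the trivial case $\Pi=\{\pi_\star\}$. Hence $e^v\le C_{\rm PREF}/\kappa$, and part (a) always gives the original bound up to a factor of 2. We also get $e^{2v}\le C_{\rm PREF}/\kappa^2$. The sample size therefore needs only the first power of $C_{\rm PREF}$, as displayed in the main text of [11].

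The original proof identifies $Q_{\pi_{\rm ref}}$ with the symmetrized law of the data. These differ in general, because an edit is drawn from $q(\cdot\mid x,y)$ and not from $\pi_\star$. Part (c) is what that argument gives once coverage is measured under the data law. Parts (b) and (c) hold under the weak form of Assumption 2, where the original statement is false (Example 1).

*RL.* The original bound is
$$\mathcal O\bigg(\sqrt{\frac{\log(|\Pi|/\delta)}{n}}+\bar C_\star\sqrt{\frac{d\log n\,\log(|\mathcal F|/\delta)}{n}}\bigg),$$
for $R$ of order $c_{\max}^2\log(|\mathcal F|/\delta)$. Theorem 3 matches the second term and improves the first to order $1/n$.

The appendix of [11] analyzes a variant of $\hat\pi_{\rm RL}$. It minimizes on fresh contexts over the policies with $|J(\pi,\bar f,\cdot)|\le c_{\max}$, and takes this set to contain the pointwise minimizer of $J(\cdot,\bar f,x)$. That variant satisfies (2) with $B=2c_{\max}$, so it is covered without Assumption 4. The main text of [11] suppresses the factor $\log n$, which cannot simply be deleted (Example 2).

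## 5 Conclusion and Limitations

The three guarantees for learning from edits rest on one exponential-moment inequality, Doeblin's contraction, a flow identity, and a first-moment bound. As in [11], we assume finite, realizable and bounded classes. Lemma 1(b) shows that the full form of Assumption 2 is very restrictive for a finite class, so parts (b) and (c) of Theorem 2 are the ones to use for slowly improving users. We do not revisit the pure online algorithm or the experiments of [11].

# Appendix

## A Proofs for Learning from Edits

### A.1 Properties of the Balance Equation

*Proof of Lemma 1.* (a) Summing (1) over $y$ gives $q\circ\pi_\star=\pi_\star$. Write $q(y'\mid y)=\gamma\mathbf 1\{y'=y^\star\}+(1-\gamma)\tilde q(y'\mid y)$, where $\tilde q$ is a Markov kernel. Then
$$q\circ\pi-q\circ\pi_\star=(1-\gamma)\,\tilde q\circ(\pi-\pi_\star),$$
and a Markov kernel does not increase the $\ell_1$ norm.

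(b) The differences $\nu_k=q^k\circ\pi-\pi_\star$ take finitely many values and tend to zero by (a), so they eventually vanish. By (1), $q$ is self-adjoint for $\langle\nu,\nu'\rangle=\sum_y\nu(y)\nu'(y)/\pi_\star(y)$. The sums involved converge absolutely because $|\nu_k|\le e^{2v}\pi_\star$. If $\nu_k=0$ and $k\ge2$, then $\langle\nu_{k-1},\nu_{k-1}\rangle=\langle\nu_{k-2},\nu_k\rangle=0$. Descending in $k$ gives $\nu_1=0$. ∎

### A.2 General Results

**Lemma 2 (TV to Suboptimality).** *Every policy has $\ell_\pi\ge0$. Under Assumption 4, $\mathtt{SubOpt}(\pi)\le M\,D(\pi,\pi_\star)$ for all $\pi\in\Pi$.*

*Proof.* Fix $x$. The function $h=c+\beta\log(\pi/\pi_{\rm ref})$ equals $\beta\log(\pi/\pi_\star)$ plus a constant independent of $y$ and $\pi$. Therefore
$$0\le\ell_\pi=\beta\,{\rm KL}(\pi\|\pi_\star)\le\beta\,{\rm KL}(\pi\|\pi_\star)+\beta\,{\rm KL}(\pi_\star\|\pi)=\sum_y(\pi(y)-\pi_\star(y))h(y).$$
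Under Assumption 4, $h$ ranges over an interval of length $M$, so the sum is at most $M\|\pi-\pi_\star\|_{\rm TV}$. ∎

**Lemma 3 (Exponential Moments).** *Let $Z_1,\dots,Z_n$ be independent copies of $Z\sim p$. Given at most $N$ fixed functions $s$, with probability at least $1-\delta$ all of them satisfy*
$$\frac1n\sum_is(Z_i)\le\mathbb E\,e^{s(Z)}-1+\frac{\log(N/\delta)}n.\tag{3}$$
*In particular, let $\hat p$ maximize the likelihood over at most $N$ distributions, one of which is $p$. Then, with probability at least $1-\delta$,*
$$\|\hat p-p\|_{\rm TV}\le\sqrt{2\log(N/\delta)/n}.\tag{4}$$

*Proof.* We have $\mathbb E\exp\sum_is(Z_i)=(\mathbb Ee^s)^n\le\exp(n(\mathbb Ee^s-1))$. Markov's inequality and a union bound give (3).

For (4), take $s=\frac12\log(p'/p)$ for each candidate $p'$. At $p'=\hat p$ the left side of (3) is nonnegative, so $A=\sum\sqrt{\hat pp}$ satisfies $1-A\le\log(N/\delta)/n$. Cauchy–Schwarz applied to $|\sqrt{\hat p}-\sqrt p|\,(\sqrt{\hat p}+\sqrt p)$ gives $\|\hat p-p\|_{\rm TV}^2\le(1-A)(1+A)\le2(1-A)$. ∎

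### A.3 Learning from Supervised Feedback

*Proof of Theorem 1.* The pairs $(x_i,y_i')$ have law $\rho\cdot(q\circ\pi_{\rm ref})$, so (4) gives $D(\hat\pi_{\rm SUP},q\circ\pi_{\rm ref})\le\zeta_n$. Let $T(x)=\|\pi_{\rm ref}(\cdot\mid x)-\pi_\star(\cdot\mid x)\|_{\rm TV}$. By Lemmas 2 and 1(a),
$$\mathtt{SubOpt}(\hat\pi_{\rm SUP})\le M\big(\zeta_n+\mathbb E_\rho[(1-\gamma)T]\big).$$
The expectation is at most $\eta_{\max}\mathbb ET$. By Cauchy–Schwarz and $T^2\le T$, it is also at most $\bar\eta_{\max}\sqrt{\mathbb ET}$. ∎

### A.4 Learning from Preference Feedback

*Proof of Theorem 2.* Let $P^{\rm rev}(x,y,y')=P(x,y',y)$, and define $P_\pi=\sigma(m_\pi)\,(P+P^{\rm rev})$. This is a probability distribution, because exchanging $y$ and $y'$ turns $\sigma(m_\pi)$ into $1-\sigma(m_\pi)$.

With $\alpha=\pi/\pi_{\rm ref}$ we have $\sigma(m_\pi)=\alpha(y')/(\alpha(y)+\alpha(y'))$. This gives the *flow identity*
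$$P-P_\pi=\frac{\alpha(y)P-\alpha(y')P^{\rm rev}}{\alpha(y)+\alpha(y')}=\rho(x)\,\frac{\pi(y)q(y'\mid y)-\pi(y')q(y\mid y')}{\alpha(y)+\alpha(y')}.\tag{5}$$

By (1), the last numerator vanishes at $\pi_\star$, so $P_{\pi_\star}=P$. The DPO objective is the log-likelihood of $P_\pi$ up to a term independent of $\pi$. From now on let $\pi=\hat\pi_{\rm PREF}$. By (4), $\|P-P_\pi\|_{\rm TV}\le\zeta_n$ with probability at least $1-\delta$.

The same numerator sums over $y'$ to $\pi(y)-q\circ\pi(y)$, and the denominator is at most $2e^v$. Hence
$$D(\pi,q\circ\pi)\le2e^v\|P-P_\pi\|_{\rm TV}\le2e^v\zeta_n.\tag{6}$$
By Lemma 2, it remains to show $D(\pi,\pi_\star)\le\Lambda\zeta_n$.

(a) Lemma 1(b) gives $q\circ\pi=\pi_\star$, so this is (6).

(b) Lemma 1(a) gives $D(\pi,\pi_\star)\le D(\pi,q\circ\pi)+(1-\inf_x\gamma(x))D(\pi,\pi_\star)$. Rearrange and use (6).

(c) Apply $|a-b|\le\frac{a+b}2|\log(a/b)|$, which is $|\tanh t|\le|t|$, to $a=\pi(y')\pi_\star(y)$ and $b=\pi_\star(y')\pi(y)$. Here $\log(a/b)=m_\pi-m_{\pi_\star}$ and $\sum_y(a-b)=\pi(y')-\pi_\star(y')$. Since $|m_\pi|,|m_{\pi_\star}|\le2v$ and $\sigma'\ge\kappa$ on $[-2v,2v]$,
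$$2D(\pi,\pi_\star)\le\mathbb E_{Q_\pi}|m_\pi-m_{\pi_\star}|\le\frac C\kappa\,\mathbb E_P|\sigma(m_\pi)-\sigma(m_{\pi_\star})|=\frac C\kappa\|P-P_\pi\|_{\rm TV}\le\frac{C\zeta_n}\kappa.\qquad∎$$

### A.5 Learning from Cost

Let $\mu$ be the law of $z=(x,y)$ under $P$. We will bound the random error $\bar f-c$ by the deterministic function
$$w(z)=\max_{g\in\mathcal G}|g(z)|,\qquad\mathcal G=\{f-c:\ f\in\mathcal F,\ \mathbb E_\mu(f-c)^2\le r^2\},\qquad r^2=\frac{12R}{n}.$$

**Lemma 4 (Width).** *For $t\ge c_{\max}/n$, we have $\mu(w>t)\le2dr^2/t^2$.*

*Proof.* Suppose that $p=\mu(w>t)>0$. Draw $Z_1,\dots,Z_{2d}$ independently from $\mu$ conditioned on $\{w>t\}$. Choose $g_i\in\mathcal G$, as a function of $Z_i$ alone, with $|g_i(Z_i)|>t$. Put $S_i=\sum_{j<i}g_i(Z_j)^2$.

The points with $S_i\le t^2$ form an eluder sequence, since deleting the others only lowers these sums. There are thus at most $d$ of them, and at least $d$ indices have $S_i>t^2$. By independence, $\mathbb E\,g_i(Z_j)^2\le r^2/p$ for $j<i$. Therefore
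$$dt^2\le\mathbb E\sum_iS_i\le\binom{2d}2\frac{r^2}p\le\frac{2d^2r^2}p.\qquad∎$$

Since $w\le2c_{\max}$, integrating the tail gives
$$\mathbb E_\mu w^2\le\frac{c_{\max}^2}{n^2}+\int_{c_{\max}/n}^{2c_{\max}}\frac{4dr^2}t\,dt\le\frac{49\,dR\log(2n)}n.\tag{7}$$

*Proof of Theorem 3.* We apply (3) three times, each with failure probability $\delta/3$. Write $L=\log(3|\mathcal F|/\delta)$, and let $g$ range over $\mathcal F-c$.

**The true cost is retained.** Given $z$, the noise $\xi=\Delta_{\rm edit}(y,y')-c(z)$ has mean zero and lies in an interval of length $c_{\max}$. For such a variable, Hoeffding's lemma [6] states that $\mathbb E[e^{\lambda\xi}\mid z]\le e^{\lambda^2c_{\max}^2/8}$ for all real $\lambda$. Hence $s=(4g\xi-g^2)/(2c_{\max}^2)$ has $\mathbb Ee^s\le1$.

For $\hat g=\hat f-c$, least squares gives $\sum_i\hat g(z_i)^2\le2\sum_i\hat g(z_i)\xi_i$. So (3) yields $\sum_i\hat g(z_i)^2\le2c_{\max}^2L\le R$, that is, $c\in\hat{\mathcal F}$. By the triangle inequality, $\sum_ig(z_i)^2\le4R$ for every $g\in\hat{\mathcal F}-c$.

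**Every retained cost is accurate.** Take $s=-g^2/(4c_{\max}^2)\in[-1,0]$, so that $e^s-1\le s/2$. For $g\in\hat{\mathcal F}-c$, (3) gives
$$\mathbb E_\mu g^2\le\frac2n\sum_ig(z_i)^2+\frac{8c_{\max}^2L}n\le r^2.$$
Thus $0\in\hat{\mathcal F}-c\subseteq\mathcal G$, and $c\le\bar f\le c+w$ everywhere.

**Pessimism.** Put $u(x)=\mathbb E_{y\sim\pi_\star(\cdot\mid x)}w(x,y)\in[0,B]$. Since $c\le\bar f\le c+w$ and $J(\pi_\star,c,x)\ge0$, condition (2) implies
$$\sum_i\ell_\pi(x_i)\le\sum_iu(x_i)\qquad\text{and}\qquad0\le\ell_\pi\le B.\tag{8}$$

Apply (3) to $s=(u-\ell_\pi)/(2B)$, for all $\pi\in\Pi$ with $\ell_\pi\le B$. This family does not depend on the data, so the contexts may be either reused or fresh. As $|s|\le\frac12$ and $s^2\le(u+\ell_\pi)/(4B)$,
$$e^s-1\le s+s^2\le\frac{3u-\ell_\pi}{4B}.$$
Under (8) the left side of (3) is nonnegative, so
$$\mathtt{SubOpt}(\pi)\le3\,\mathbb E_\rho u+\frac{4B\log(3|\Pi|/\delta)}n.$$
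Finally, Cauchy–Schwarz gives $\mathbb E_\rho u=\mathbb E_\mu[(\pi_\star/\pi_{\rm ref})\,w]\le\bar C_\star\sqrt{\mathbb E_\mu w^2}$, and (7) yields the bound.

The policy $\hat\pi_{\rm RL}$ meets the first condition in (2) because $\pi_\star\in\Pi$. Under Assumption 4 it meets the second because $J(\pi,\bar f,x)\le c_{\max}+V_{\max}$. ∎

### A.6 Limits of the Statements

The two examples below support the discussion in Section 4.2 and are not used in the proofs. Both have two responses $a,b$ and $\Delta_{\rm edit}(y,y')=\mathbf 1\{y\ne y'\}$.

**Example 1 (Assumption 3 does not suffice under weak realizability).** Take one context, $\beta=1$, $n\ge2$, and a uniform $\pi_{\rm ref}$. The user changes the response with probability $1/n$. Then $c$ is constant and $\pi_\star=q\circ\pi_{\rm ref}$ is uniform. Let $\Pi=\{\pi_\star,(\frac34,\frac14),(\frac14,\frac34)\}$.

Assumption 1 and the weak form of Assumption 2 hold, and Assumption 4 holds with $V_{\max}=\log2$. Assumption 3 holds with $C_{\rm PREF}=1$, since $Q_\pi(y\ne y')=\frac12$ for every $\pi$.

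With probability $(1-1/n)^{n-1}\ge1/e$, exactly one edit is nonempty. DPO then selects a nonuniform policy, whose suboptimality is $\frac34\log\frac32+\frac14\log\frac12>0.13$. This happens however large $n$ is.

**Example 2 (The factor $\log n$ cannot be deleted).** Let $K$ be a large integer and $\delta=1/4$. Put $\tau_0=0$, $\tau_j=K^{-3j}$ for $1\le j\le K$, $\theta=\tau_K/2$, and $n=K/\theta^2$. The contexts are $0,\dots,K$. For $j\ge1$, set
$$\rho(j)=\frac{\theta}{K\tau_j},\qquad\pi_{\rm ref}(a\mid j)=\frac{\theta}{\tau_j}.$$
Context $0$ has the remaining mass and a uniform $\pi_{\rm ref}$. Let $q(a\mid j,y)=\frac12+\tau_j/4$ for both $y$, so that $c(j,b)-c(j,a)=\tau_j/2$. The class $\Pi=\{\pi_\star,\pi_{\rm ref},q\circ\pi_{\rm ref}\}$ satisfies Assumption 2, and $\bar C_\star^2\le1+\sum_{j\ge1}\rho(j)/\pi_{\rm ref}(a\mid j)=2$.

Let $\mathcal F=\{c,f_1,\dots,f_K\}$, where
$$f_k(j,b)=c(j,b),\qquad f_k(j,a)=c(j,a)+\tau_j\big(\mathbf 1\{j=k\}+k/K^2\big).$$
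Distinct members differ at $(j,a)$ by an amount in $[\tau_j/K^2,2\tau_j]$. In an eluder sequence at scale $t$, every point but the last is therefore some $(j,a)$ with $\tau_j/K^2\le t<2\tau_j$. At most one $j$ qualifies, and no point can repeat. So the eluder dimension is at most 2 at every scale.

The number $N_j$ of samples at $(j,a)$ has mean $\tau_j^{-2}$ and no larger variance. By Chebyshev's inequality, $0<N_j<2\tau_j^{-2}$ for all $j\ge1$ with probability at least $\frac12$. On this event $\sum_i(f_k-c)(z_i)^2\le10$ for every $k$. For large $K$ we have $R\ge40$, so $\hat{\mathcal F}=\mathcal F$ and $\bar f(j,a)>\bar f(j,b)$ for $j\ge1$. Since $\pi_\star(a\mid j)>\pi_{\rm ref}(a\mid j)$, the algorithm strictly prefers $\pi_{\rm ref}$ to $\pi_\star$.

Both policies other than $\pi_\star$ play $b$ with probability at least $\frac13$. As $\beta\to0$, their suboptimalities tend to limits of at least $\sum_j\rho(j)\tau_j/6=\theta/6$. So for small $\beta$, Assumption 4 holds with $V_{\max}=1$, and the accuracy $\epsilon=\theta/7$ is missed with $n=K/(49\epsilon^2)$ samples. A bound without $\log n$, with constants depending only on $c_{\max}$ and $V_{\max}$, would promise success once $n$ is of order $\log K/\epsilon^2$.

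## B Related Work

**Theory of edits.** The model, the algorithms and the three guarantees are due to Misra et al. [11], and we know of no other proof of them. The outline of Theorem 1 and Lemma 2 is theirs. The proof of Theorem 2(c) condenses their DPO argument, which builds on [14, 17]. Sharp rates for KL-regularized bandits, as in [7], are a separate question from the one treated here.

**Standard tools.** Lemma 1(a), which also appears in [11], is Doeblin's classical argument. The self-adjointness used in Lemma 1(b) is standard for reversible chains [9]. Lemma 3 is the Chernoff method as commonly applied to maximum likelihood [1, 19]. The least-squares confidence set follows [15], the comparison step for pessimism follows the pattern of [8], and the KL formula for $\ell_\pi$ underlies DPO itself [13].

**Preferences and reversibility.** Learning a distribution by guessing the order of a pair is the idea of conditional noise-contrastive estimation [3], which Yair and Michaeli [18] connect to time reversal of Markov chains. Negahban et al. [12] recover Bradley–Terry scores as a stationary distribution. Maystre and Grossglauser [10] write the likelihood equations as balance equations, and their algebra is the closest precedent for (5). In (5) the chain is the user's own kernel, so the likelihood bound directly controls how far one edit moves the learned policy.

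**Eluder dimension.** Up to its constant, the statement of Lemma 4 is the bound of Foster et al. [4, Theorem 2.10] on the disagreement coefficient. We contribute only the short proof, an instance of the deletion method [2]. The population width bounds in [11] and [16, Lemma E.11] instead combine a sum of widths in the style of [15] with martingale concentration.
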